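# Batch Normalization and the Label Complexity of Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang showed that a single-layer graph convolutional neural network (GCNN) trained by stochastic gradient descent (SGD) generalizes when its filter has bounded eigenvalues. They proposed batch normalization as the way to retain stability with more layers. We determine how far this proposal can be taken. For one layer, batch normalization removes the eigenvalue condition entirely. From two layers on, it rules out any guarantee independent of the graph size. We construct $N$-node graphs, with a filter of norm one, on which an $L$-layer batch-normalized GCNN memorizes $\Omega(\tau^{1/(2L-1)}N^{1-1/(2L-1)})$ random labels. Here $\tau$ is the sum of the step sizes, and the weights move only $O(\sqrt\tau)$ from their Gaussian initialization. For single-channel ReLU networks that move this far, we prove a matching upper bound, valid for every filter. We also exhibit a smooth GCNN that is uniformly stable without batch normalization and has a constant generalization gap with it.

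## 1 Introduction

Graph convolutional neural networks [2] are often trained on a small number $m$ of labelled nodes in a graph with $N\gg m$ nodes. A useful generalization guarantee should therefore not deteriorate with $N$. Verma and Zhang [1] obtained such a guarantee through algorithmic stability [4, 5]. Their bound covers one layer with one output channel, and it depends on the graph only through the largest absolute eigenvalue $\lambda_G^{\max}$ of the filter.

Their proof needs normalized inputs, and the inputs to a hidden layer need not be normalized. They therefore argue that multi-layer GCNNs should use batch normalization (BN) [3] to ensure stability. The argument is informal, but it suggests a natural improvement of their theorem: a normalized filter together with BN should give a bound independent of $N$ at every fixed depth.

We show that this improvement is impossible, and we find the order of the obstruction. BN subtracts the dominant component of a smoothed signal and rescales the remainder. A graph can hide an arbitrary ReLU network in that remainder, including one that is very sensitive to the weights.

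**Our contributions are the following:**

- We prove that an $L$-layer batch-normalized GCNN trained by SGD can need order $N^{1-1/(2L-1)}$ labels, although $\lambda_G^{\max}=1$ and the step sizes have bounded sum. At depth two this is already $N^{2/3}$.
- We prove that this order is optimal, with no logarithmic loss, for weights at bounded distance from initialization.
- We show that inserting BN can destroy the uniform stability of a smooth GCNN on an unweighted regular graph. For a single layer, in contrast, BN gives a guarantee with no condition on the filter or the features.

Section 2 reviews earlier work. Section 3 states the results and proves the multi-layer bounds. Section 4 discusses the consequences for architecture design, and Section 5 concludes. The single-layer bound is proved in the Appendix.

## 2 Related Work

**Generalization Bounds for GCNNs**: The analysis in [1] builds on that of SGD by Hardt et al. [5], whose tightness is studied in [11]. Stability bounds for deeper GCNNs appear in [6, 7], and transductive bounds in [8]. In particular, Yang et al. [7] obtain bounds independent of $N$ for normalized filters and norm-bounded weights and features, in a model without BN. The closest lower bounds are those of Lv [9] and Ju et al. [10]. They concern norm-bounded classes without normalization layers. Ours concerns the network that SGD actually returns.

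**Theory of Batch Normalization**: Arora et al. [12] study the effect of scale invariance on optimization, and Luo et al. [13] analyze generalization in a single-layer teacher–student model. BN can make gradients explode as depth grows [14], and it prevents oversmoothing in linearized graph networks [15]. Our effect occurs at fixed depth and grows with the graph. We know of no earlier label-complexity lower bound for batch-normalized GCNNs.

**Geometry of ReLU Networks**: Our construction uses the iterated sawtooth of Telgarsky [16]. Our upper bound combines layer-by-layer sign counting, as in [17], with conic integral geometry [20, 21]. Sums of intrinsic volumes over hyperplane arrangements were studied by Klivans and Swartz; see [21, Section 6]. Hanin and Rolnick [18] count activation regions in input space, whereas we count them near a random point of weight space. Distance from initialization was advocated as a complexity measure in [19].

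## 3 Label Complexity of Batch-Normalized GCNNs

### 3.1 Batch-Normalized Graph Convolution Networks

**Notations**: Let $g\in\mathbb R^{N\times N}$ be a graph filter and $X\in\mathbb R^{N\times D}$ a feature matrix with rows $x_v$. The *normalized filter* [2] is $g=\Delta^{-1/2}A\Delta^{-1/2}$, where $A$ is the adjacency matrix with unit self-loops and $\Delta$ is its degree matrix. It has $\lambda_G^{\max}=1$.

We write $a_+=\max(a,0)$ and use $C$ for absolute constants. For $a\in\mathbb R^N$ with mean $\bar a$, put $|a|_N=\|a\|/\sqrt N$ and

$$\mathrm{BN}(a)=\frac{a-\bar a\mathbf 1}{\sqrt{|a-\bar a\mathbf 1|_N^2+\epsilon_{\rm bn}}},$$

with $0/0=0$. Our upper bounds hold for all $\epsilon_{\rm bn}\ge0$. Our lower bounds use exact normalization, $\epsilon_{\rm bn}=0$.

**The Network**: As in [1], there is one channel and a weight vector $\theta\in\mathbb R^D$. The layers are

$$u^1=\mathrm{BN}(gX\theta),\qquad u^{l+1}=\mathrm{BN}\big(g\,\sigma(u^l)\big)\quad(1\le l<L).\tag{1}$$

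A positive scalar weight in a later layer would be cancelled by exact normalization, so we omit it. The activation $\sigma$ is ReLU unless stated otherwise. Node $v$ receives the prediction $\tanh u^L_v$. For a label $y=\pm1$ we use the rescaled absolute loss $\ell(u,y)=(1-y\tanh u)/2$.

**Training**: The set $S$ consists of $m$ i.i.d. pairs $(v_i,y_i)$. SGD starts from $\theta_0\sim\mathcal N(0,I_D)$ and takes $T$ steps of size $\eta$, each on an independently and uniformly chosen element of $S$. We put $\tau=\eta T$. The population and empirical risks are $R$ and $R_{emp}$. A pair is *misclassified* if $yu^L_v\le0$.

### 3.2 Main Results

Define

$$m_*(\tau)=\tau^{\frac1{2L-1}}\,N^{1-\frac1{2L-1}}.$$

**Theorem 1 (Multi-Layer Lower Bound).** *For $L\ge2$ and $\varepsilon\in(0,1)$ there is $K=K(L,\varepsilon)$ with the following property. Suppose that*

$$T\ge Km\qquad\text{and}\qquad K\tau\le m\le m_*(\tau)/K.$$

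*Draw nodes uniformly, with labels that are independent fair signs. Then there are a weighted undirected $N$-node graph and features with $\|x_v\|\le1$ for which network (1), with the normalized filter, satisfies*

$$\mathbf E[R(\theta_T)-R_{emp}(\theta_T)]\ge1/20.$$

*Moreover, with probability at least $1-\varepsilon$, at most $\varepsilon m$ training pairs are misclassified and $\|\theta_T-\theta_0\|^2\le K\tau$. The test misclassification rate is always at least $1/2$.*

**Theorem 2 (Matching Upper Bound).** *Fix any filter, features and data distribution. Take any $[0,1]$-valued loss that is monotone in $u$ for each $y$. Let $r\ge1$ and $m\le N$. With probability at least $1-\delta$ over $S$ and $\theta_0$, every $\theta$ with $\|\theta-\theta_0\|\le r$ satisfies*

$$|R(\theta)-R_{emp}(\theta)|\le C\sqrt L\left(\frac{m_*(r^2)}m\right)^{\frac{2L-1}{4L+2}}+C\sqrt{\frac{\log(1/\delta)}m}.$$

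*This remains true if every BN layer has an arbitrary learned scale and shift.*

**Theorem 3 (Single-Layer Bound for Every Filter).** *Let $L=1$ and $\eta\le1$, and let nodes be drawn uniformly. For every filter, feature matrix and conditional law of the labels,*

$$\mathbf E\,|R(\theta_T)-R_{emp}(\theta_T)|\le C\sqrt{(1+\tau)/m}.$$

**Remarks**: Take $\tau=r^2/K$ in Theorem 1. Together with Theorem 2, it shows that $\Theta_L(m_*(r^2))$ labels are necessary and sufficient for a small constant classification gap within distance $r$ of initialization. This holds whenever $r\ge1$ and $N/r^2$ is large enough. Ordinary SGD attains the worst case in a constant number of epochs.

Theorem 2 applies to any optimizer once its displacement is known. For example, suppose each full-batch gradient step lowers $R_{emp}$ by at least $\eta_t\|\nabla R_{emp}\|^2/2$. Then Cauchy–Schwarz gives $\|\theta_T-\theta_0\|^2\le2\sum_t\eta_t$. We do not claim such a displacement bound for every run of SGD.

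**Proof Strategy**: The multi-layer bounds involve three steps.

1. **Hiding a network in the graph.** With $O(d)$ nodes per label and layer, we realize a sawtooth of slope about $d^{L-1}$ for each label.
2. **Analyzing SGD.** We show that SGD climbs these sawteeth in time $\tau\asymp m/d^{2L-2}$. Taking $d\asymp N/m$ gives $m\asymp m_*(\tau)$.
3. **Counting nearby activation patterns.** Integral geometry reduces this count to a count on low-dimensional subspaces, which shows that no graph does better.

### 3.3 Preliminaries

**Uniform Stability**: Following [1], an algorithm is $\beta_m$-uniformly stable if replacing one training pair changes its expected loss at any test pair by at most $2\beta_m$. This implies $\mathbf E[R-R_{emp}]\le2\beta_m$.

**VC Inequality** [22]: Let $\Pi$ be the number of subsets that a class of events cuts out of $2m$ i.i.d. points, and let $m\gamma^2\ge2$. The probability that some event's frequency on $m$ points differs from its probability by more than $\gamma$ is at most $4\,\mathbf E[\Pi]\,e^{-m\gamma^2/8}$.

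**Conic Integral Geometry**: A closed polyhedral cone $P\subseteq\mathbb R^D$ has nonnegative intrinsic volumes $\mathsf v_0,\dots,\mathsf v_D$ that sum to one. The Gaussian Steiner formula [20, Proposition 3.3] states that

$$\mathbf P\big(\operatorname{dist}(\theta_0,P)\le r\big)=\sum_{j=0}^D\mathsf v_{D-j}\,\mathbf P(\chi_j^2\le r^2).\tag{2}$$

Suppose $P$ is not a subspace, and let $E$ be a uniformly random subspace of dimension $j+1\le D$. The Crofton formula [21, (2.10)] states that

$$\mathbf P(P\cap E\ne\{0\})=2(\mathsf v_{D-j}+\mathsf v_{D-j+2}+\cdots).\tag{3}$$

### 3.4 Memorization by Multi-Layer GCNNs

**Proof Part I (Construction of the Graph)**: Let $\operatorname{tri}(x)=\operatorname{dist}(x,2\mathbb Z)$. Fix an integer $d\ge1$ and put $M=d^{L-1}$. For $w\in\mathbb R^2$ define

$$\rho=\rho(w)=|w_1|+|w_2|,\qquad \psi(w)=\rho\,\big(1-2\operatorname{tri}(M|w_2|/\rho)\big),\qquad\psi(0)=0.$$

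The lines on which $M|w_2|/\rho$ is an integer divide the plane into open *sectors*.

**Lemma 1 (Homogeneous Sawtooth).**

*(a) A bias-free ReLU network with rational weights and $L-1$ hidden layers of width at most $4d$ computes $\psi$.*

*(b) On each sector, $\psi$ is linear, $|\psi|<\rho$ and $\|\nabla\psi\|_1=2M$. On sector boundaries, $|\psi|=\rho$.*

*(c) For standard Gaussian $w$, we have $0.42\le\mathbf E\psi^2\le3.3$ and $\mathbf E\psi^4\le32$.*

**Proof**: (a) Put $q_l=\rho\operatorname{tri}(d^l|w_2|/\rho)$. Since $\operatorname{tri}(d\operatorname{tri}(x))=\operatorname{tri}(dx)$,

$$q_l=(dq_{l-1})_++2\sum_{j=1}^{d-1}(-1)^j(dq_{l-1}-j\rho)_+.$$

Thus $d+1$ units compute $(q_l,\rho)$ from $(q_{l-1},\rho)$. For the first layer, use $q_0=|w_2|$ and the identity

$$(|x|-|y|)_+=\tfrac12|x+y|+\tfrac12|x-y|-|y|.$$

It expresses $q_1$ and $\rho$ linearly in $|w_1|$ and the values $|(d-j)w_2\pm jw_1|$, $0\le j<d$. These $2d$ absolute values need $4d$ units. Finally, $\psi=\rho-2q_{L-1}$.

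(b) On a sector, $\psi=\pm((2M-j)|w_2|-j|w_1|)$ for an odd integer $j\in(0,2M)$. The statements about $|\psi|$ follow from the definition.

(c) The upper bounds follow from $\mathbf E\rho^2=2+4/\pi$ and $\rho^2\le2\|w\|^2$. For the lower bound, use the coordinates $\rho$ and $\alpha=|w_2|/\rho$ in each quadrant. Since $\|w\|\le\rho$,

$$\mathbf E\psi^2\ge\frac2\pi\int_0^\infty\rho^3e^{-\rho^2/2}d\rho\int_0^1(1-2\operatorname{tri}(M\alpha))^2d\alpha=\frac4{3\pi}.\qquad\square$$

By (b), $\psi$ is $2M$-Lipschitz and $\|\nabla\psi\|^2\ge2M^2$. For $L=1$ we use the *linear case* $\psi(w)=w_1+w_2$ with $M=1$. It shares these two properties, the bound $|\psi|\le\rho$, and (c).

Let $D=2n$ and split $\theta$ into blocks $\theta^1,\dots,\theta^n\in\mathbb R^2$. Write $\psi_i=\psi(\theta^i)$. Placing $n$ copies of the network side by side gives matrices $B_l\in\mathbb Q^{n_l\times n_{l-1}}$ such that

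$$z^1=B_1\theta,\qquad z^{l+1}=B_{l+1}z^l_+,\qquad z^L=(\psi_1,\dots,\psi_n).$$

Take node sets $V_l=[n_l]\times[3]$ for $0\le l<L$, and *output nodes* $V_L=[n]\times[2J]$. Add spare nodes to bring the total to $N$. For a parameter $\Lambda>0$, define the column vectors

$$q=(1,0,-1),\qquad p_l=(1,-1,0)\ \ (0\le l<L),\qquad p_L=\Lambda(\mathbf 1_J,-\mathbf 1_J).$$

Let $W$ be the symmetric matrix whose $(V_l,V_{l-1})$ block is $B_l\otimes p_lq^\top$, and which vanishes outside these blocks and their transposes. Set

$$A=\mathbf 1\mathbf 1^\top+\omega W,$$

where $\omega>0$ is rational and so small that all entries of $A$ lie in $(0,2)$. The features are $I_D\otimes p_0$ on $V_0$ and zero elsewhere.

**Lemma 2 (Embedding).** *On this graph, with the normalized filter, $u^L=a^L/|a^L|_N$. The vector $a^L$ equals $z^L\otimes p_L$ on $V_L$. Its other coordinates are piecewise linear functions of $\theta$ that do not depend on $\Lambda$.*

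**Proof**: The entries of $q$, and those of each $p_l$, sum to zero. Hence $W\mathbf 1=0$ and $g=A/N$. For any $h$, the vector $Wh$ has mean zero, so

$$\mathrm{BN}(gh)=Wh/|Wh|_N.\tag{4}$$

By homogeneity of ReLU, $u^l=a^l/|a^l|_N$, where $a^1=WX\theta$ and $a^{l+1}=Wa^l_+$.

We have $q^\top p_0=1$, and $q^\top(xp_l)_+=x_+$ for real $x$ and $l<L$. By induction, $a^l$ is supported on $V_0\cup\dots\cup V_l$ and equals $z^l\otimes p_l$ on $V_l$. The signal on $V_L$ is zero before the last layer, so $\Lambda$ affects no other coordinate. $\square$

Let $\kappa=2nJ/N$ be the fraction of output nodes. As $\Lambda\to\infty$, the outputs tend to the **limit model**

$$u^*_v=\begin{cases}\pm\psi_i/s,&v\text{ an output node of block }i,\\0,&\text{otherwise,}\end{cases}\qquad s^2=\frac\kappa n\sum_j\psi_j^2.\tag{5}$$

Remove finitely many hyperplanes from $\mathbb R^D$ to obtain an open set $\mathcal O$ with two properties: $s>0$, and every coordinate of every $a^l$ is locally linear with constant sign. The convergence to (5) is locally uniform on $\mathcal O$, for both outputs and gradients.

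**Lemma 3 (Passage to the Limit).** *Fix a training set and a sequence of $T$ indices. For almost every $\theta_0$, all SGD iterates of the limit model lie in $\mathcal O$. Suppose that a sequence of networks converges to (5) at the training nodes, with gradients, locally uniformly on $\mathcal O$. Then, for these $\theta_0$, the iterates and final training outputs also converge.*

**Proof**: The loss $f$ of one example in (5) is homogeneous of degree zero. The SGD map therefore has Jacobian determinant $\det(I-\eta c^{-2}\nabla^2f(\theta))$ at the point $c\theta$, for $c>0$. This is a nonzero polynomial in $c^{-2}$, so it vanishes at finitely many points of each ray in $\mathcal O$.

The map is thus a local diffeomorphism almost everywhere, and preimages of null sets are null. This proves the first claim. The second follows by induction over the $T$ steps. $\square$

**Proof Part II (SGD on the Limit Model)**: We now follow a single training pair through the run.

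**Lemma 4 (Memorization of One Label).** *For $\delta\in(0,1/20]$ there is $\mu_0\ge1$ such that, for every $\mu_1\ge\mu_0$, some integer $K_0$ has the following property. Suppose that*

$$\mu:=\tau M^2/m\in[\mu_0,\mu_1],\qquad n,T\ge K_0m,\qquad\kappa\ge1-\delta,$$

*and that either $M\ge K_0$ or we are in the linear case. Then, with probability at least $1-6\delta$, the node $v_1$ is an output node of some block $i$ and*

$$y_1u^*_{v_1}(\theta_T)>\rho(\theta_0^i)/4,\qquad\|\theta_T-\theta_0\|^2<K_0\tau.$$

**Proof**: Choose $H\ge1$ such that a standard Gaussian $w$ has $\rho(w)\in[1/H,H]$ with probability at least $1-\delta$. Put $c_H=\frac12\operatorname{sech}^2(5H)$ and $\mu_0=5H/c_H$. Throughout, $K_0$ is large in terms of $\delta$, $H$ and $\mu_1$.

*The good event.* Let $\nu_j$ count the steps that use an output node of block $j$. Then

$$\mathbf E\|\nu\|^2\le T+T^2(1/m+1/n)\le3T^2/m.$$

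Each of the following requirements costs probability at most $\delta$:

1. $s(\theta_0)\in[1/2,2]$, by Lemma 1(c) and Chebyshev's inequality.
2. $\|\nu\|\le T\sqrt{3/(\delta m)}$, by Markov's inequality.
3. $v_1$ is an output node, say of block $i$.
4. No other training pair uses an output node of block $i$.
5. The first pair is used between $T/(2m)$ and $2T/m$ times, by Chebyshev's inequality.
6. $\rho_0:=\rho(\theta_0^i)\in[1/H,H]$.

Assume all six. By Lemma 3 we may also assume that the iterates lie in $\mathcal O$.

*One step.* A step on a non-output node does nothing. For an output node of block $j$, absorb the sign in (5) into the label $y$. Put $x=y\psi_j/s$ and $c=\frac12\operatorname{sech}^2x$, so that $c\le1$ and $|cx|\le1$. The update is the sum of two parts:

$$\text{a direct move }\ \frac{\eta cy}s\nabla\psi(\theta^j)\ \text{ in block }j,$$

$$\text{a normalization move }\ -\frac{\eta cx\kappa\psi_k}{ns^2}\nabla\psi(\theta^k)\ \text{ in every block }k.$$

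Both are evaluated at the current iterate, and we regard the direct move as made first. While $s\ge1/4$, a direct move has length at most $8\eta M$. A normalization move has length at most $32\eta M|\psi_k|/n$ in block $k$, and at most $8\eta M/\sqrt n$ overall.

*The normalizer stays bounded.* As long as $s\ge1/4$ at all earlier iterates,

$$\|\theta_t-\theta_0\|\le8\eta M\big(\|\nu\|+T/\sqrt n\big)\le24\tau M/\sqrt{\delta m}.$$

The function $s$ is $2M/\sqrt n$-Lipschitz, so it has changed by at most $48\mu\sqrt{m/(\delta n)}\le1/4$. By induction, $s\in[1/4,9/4]$ at every iterate. In particular, $\|\theta_T-\theta_0\|^2\le576\mu\tau/\delta<K_0\tau$.

*The path of block $i$.* Let $y$ be the first label, with the sign absorbed, and put $\chi=y\psi(\theta^i)$. Let $\chi_{\max}$ be the largest value of $|\chi|$ at an iterate.

In block $i$, the direct moves have total length at most $16\mu/M$. The normalization moves have total length at most $32\mu\chi_{\max}m/(nM)$. Hence

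$$\chi_{\max}\le H+32\mu+64\mu\chi_{\max}m/n,$$

which gives $\chi_{\max}\le2(H+32\mu)$. Since $\rho_0\ge1/H$, a large $K_0$ ensures the following:

- Normalization moves change $\chi$ by at most $\rho_0/8$ in total.
- Along one direct move, $\chi$ varies by at most $16\mu m/T\le\rho_0/8$.
- In the sawtooth case, $\rho\ge7\rho_0/8$ along the whole path.

*Direct moves climb.* A direct move has direction $y\nabla\psi$. Within its starting sector, $\chi$ grows at rate $\|\nabla\psi\|^2\ge2M^2$ in this direction, while $\rho$ changes at rate at most $\|\nabla\psi\|_1=2M$. So $\chi+\rho$ stays positive. By Lemma 1(b), the move can reach the boundary of this sector only at a point where $\chi=\rho$.

There are thus two possibilities. If the move reaches the boundary, it ends with $\chi\ge3\rho_0/4$. Otherwise it raises $\chi$ by

$$\eta c\|\nabla\psi\|^2/s\ge\tfrac89\eta cM^2.$$

Only the second occurs in the linear case. Neither decreases $\min(\chi,3\rho_0/4)$.

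Suppose that $\chi$ never reaches $3\rho_0/4$. Then $|\chi|\le9\rho_0/8$ throughout, so $|x|\le5H$ and $c\ge c_H$ at each direct move in block $i$. These moves add at least $\frac49\mu c_H>2\rho_0$ to $\chi$. But $\chi$ starts at or above $-\rho_0$ and loses at most $\rho_0/8$, which is a contradiction.

So $\chi$ reaches $3\rho_0/4$, and its final value is at least $5\rho_0/8$. Dividing by $s\le9/4$ proves the lemma. $\square$

**Proof of Theorem 1**: Put $\delta=\varepsilon^2/350$ and $\mu_1=4^{L-1}\mu_0$, and choose

$$n=K_0m,\qquad d=\big\lceil(\mu_0m/\tau)^{1/(2L-2)}\big\rceil.$$

For large $K$, the assumption $m\ge K\tau$ gives $\mu\in[\mu_0,\mu_1]$ and $M\ge K_0$. The assumption $m\le m_*(\tau)/K$ gives $N\ge Km(m/\tau)^{1/(2L-2)}$. Taking $J$ as large as possible leaves at most $14Lnd$ non-output nodes. This is at most $\delta N$ for large $K$, so Lemma 4 applies.

The inequalities in Lemma 4 are strict. By Lemma 3 and Fatou's lemma, for some finite $\Lambda$ they hold for the actual GCNN with failure probability at most $p=7\delta=\varepsilon^2/50$.

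The labels are fair and independent of the nodes. Hence $R=1/2$, and the test misclassification rate is at least $1/2$. Also $\mathbf P(\rho(w)\ge1)\ge\mathbf P(\|w\|\ge1)=e^{-1/2}$. Exchangeability of the training pairs gives

$$\mathbf E[R-R_{emp}]=\tfrac12\mathbf E\tanh(y_1u^L_{v_1})\ge\tfrac12\big[(e^{-1/2}-p)\tanh\tfrac14-p\big]>\tfrac1{20}.$$

The expected fraction of misclassified training pairs is at most $p$. By Markov's inequality, the remaining two assertions fail with total probability at most $p/\varepsilon+p\le\varepsilon$. $\square$

### 3.5 Optimality of the Exponent

Fix arbitrary matrices $M_l$ with $n_l$ rows, and consider

$$a^1=M_1\theta+b_1\mathbf 1,\qquad a^l=M_la^{l-1}_++b_l\mathbf 1\quad(2\le l\le L).\tag{6}$$

A *pattern* is the vector of signs, in $\{-,0,+\}$, of all coordinates of $a^1,\dots,a^L$.

**Lemma 5 (Patterns Near Initialization).** *Let $Z$ count the patterns attained with $\|\theta-\theta_0\|\le r$ and $b\in\mathbb R^L$. For $0<k\le\min_ln_l$ and $\Gamma=\prod_l(n_l/k)$,*

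$$\mathbf EZ\le2\,\Gamma^{L+1}\exp(2Lk+2\Gamma^2r^2).$$

**Proof**: *Counting on a subspace.* On a space of dimension $j$, any $n\ge k$ linear forms have at most

$$\sum_{i\le j}2^i\binom ni\le(n/k)^j(1+2k/n)^n\le(n/k)^je^{2k}$$

sign vectors. The first bound follows by induction, since a new hyperplane splits only the cells it meets, each into at most three parts. Once the signs of the earlier layers are fixed, a layer of (6) is linear in $(\theta,b)$. Hence a $j$-dimensional subspace of $\mathbb R^{D+L}$ carries at most $\Gamma^je^{2Lk}$ patterns.

*From subspaces to intrinsic volumes.* The pairs $(\theta,b)$ with a given pattern $\pi$ form a relatively open polyhedral cone. Its projection $P_\pi$ to $\mathbb R^D$ is a cone of the same kind. Let $E$ be a uniformly random subspace of dimension $\min(j+1,D)$. We claim that

$$\mathsf v_{D-j}(\overline{P_\pi})\le\mathbf P(E\cap P_\pi\ne\emptyset).\tag{7}$$

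The right side is one if $j=D$ or if $\overline{P_\pi}$ is a subspace. Otherwise, by (3), it suffices to show that, almost surely, $E$ meets $P_\pi$ whenever it contains a nonzero point $x$ of $\overline{P_\pi}$.

Let $F$ be the face that has $x$ in its relative interior. Since $E$ meets $\operatorname{span}F$ nontrivially, general position gives $E+\operatorname{span}F=\mathbb R^D$. Write a point $z\in P_\pi$ as $z=e+f$, with $e\in E$ and $f\in\operatorname{span}F$. For small $t>0$, the point $x+te=(x-tf)+tz$ lies in $E\cap P_\pi$. This proves (7).

If $E$ meets $P_\pi$, then $\pi$ occurs on $E\times\mathbb R^L$. Summing (7) over patterns therefore gives

$$\sum_\pi\mathsf v_{D-j}(\overline{P_\pi})\le\Gamma^{j+L+1}e^{2Lk}.$$

*From intrinsic volumes to the ball.* Chernoff's bound gives

$$\mathbf P(\chi_j^2\le r^2)\le e^{2\Gamma^2r^2}(1+4\Gamma^2)^{-j/2}\le e^{2\Gamma^2r^2}(2\Gamma)^{-j}.$$

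Sum (2) over $\pi$, insert the last two estimates, and use $\sum_j2^{-j}\le2$. $\square$

**Proof of Theorem 2**: Put

$$k=(r^2N^{2L-2}m^2)^{\frac1{2L+1}}=m\left(\frac{m_*(r^2)}m\right)^{\frac{2L-1}{2L+1}}\ge1.$$

We may assume $k\le m$, since otherwise the bound is trivial.

Write $\ell=\int_0^1\mathbf 1[\ell>t]\,dt$. By monotonicity, the gap is at most twice the largest difference between frequency and probability over the events

$$\{(v,y):\ y=y_0,\ u^L_v\bowtie c\}.$$

Here $y_0=\pm1$, $c\in\mathbb R$, the relation $\bowtie$ is one of $<,\le,>,\ge$, and the parameters range over all allowed values.

Each BN layer acts as $a\mapsto\alpha a+\alpha'\mathbf 1$ for some scalars $\alpha,\alpha'$. By homogeneity, $u^1,\dots,u^{L-1}$ and $u^L-c\mathbf 1$ are positive multiples of the vectors in (6), for some $b$. The matrices are $M_1=e_1gX$ and $M_l=e_lg$, with $e\in\{0,\pm1\}^L$.

Fix $2m$ sample points and keep only their rows in the last layer. Lemma 5 applies with $\Gamma=(N/k)^{L-1}(2m/k)$. Our choice of $k$ gives $\Gamma^2r^2=4k$, and so $\Gamma\le2\sqrt k$. The expected number of subsets cut out by the events is therefore at most

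$$16\cdot3^L(2\sqrt k)^{L+1}e^{(2L+8)k}\le e^{CLk}.$$

Apply the VC inequality conditionally on $\theta_0$, and then average over $\theta_0$. With probability at least $1-\delta$, the gap is at most $C\sqrt{(Lk+\log(1/\delta))/m}$. $\square$

## 4 Revisiting Batch Normalization in GCNN Architecture

**Batch Normalization Can Destroy Stability**: The theory in [1] assumes a smooth activation, and the experiments there use ELU and unweighted graphs. The failure persists under both restrictions, and BN is its cause.

**Corollary 1 (Loss of Uniform Stability).** *Let $L\ge2$, and let $\sigma$ be ELU, equal to $x$ for $x\ge0$ and to $e^x-1$ otherwise. There is $K=K(L)$ such that the following holds whenever $m\ge K\tau$ and $T\ge Km$. For some unweighted regular graph, with the normalized filter and features satisfying $\|x_v\|\le1$:*

*(a) without BN, the network is $\beta_m$-uniformly stable with $\beta_m\le\tau e^{L\tau}/m$;*

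*(b) with BN, its expected gap is at least $1/20$, so that $\beta_m\ge1/40$.*

**Proof**: (a) On a regular graph, $g$ is row-stochastic. Both ELU and its derivative are 1-Lipschitz. By induction, each layer-$l$ preactivation is 1-Lipschitz and $(l-1)$-smooth in $\theta$. The loss is thus 1-Lipschitz and $L$-smooth.

Couple the runs on neighbouring training sets, as in [1, 5]. Their expected distance satisfies $d_{t+1}\le(1+\eta L)d_t+2\eta/m$. Hence $d_T\le2\tau e^{L\tau}/m$.

(b) Choose $n$ and $d$ as in Theorem 1, with $\varepsilon=1/2$. Set $\Lambda=1$, use no spare nodes, and let $J\to\infty$. By (4), $u^l=a^l/s_l$, where now

$$s_l=|a^l|_N,\qquad a^1=WX\theta,\qquad a^{l+1}=W\big[s_l\,\sigma(a^l/s_l)\big].$$

We show by induction that the coordinates of $a^l$ converge to their ReLU counterparts, with gradients, locally uniformly on $\mathcal O$. For $l<L$, the vector $a^l$ is supported on a fixed finite set, so $s_l$ and $\nabla s_l$ tend to zero. For one coordinate $a$, with $x=a/s_l$, we have

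$$|s_l\sigma(x)-a_+|\le s_l,\qquad\nabla[s_l\sigma(x)]=\sigma'(x)\nabla a+(\sigma(x)-x\sigma'(x))\nabla s_l.$$

Both coefficients in the gradient are bounded by one in absolute value. If the limit of $a$ is locally nonzero, then $\sigma'(x)$ tends to the ReLU derivative. If the limit is locally zero, then $\nabla a\to0$. This completes the induction.

The values at the output nodes therefore converge to (5) with $\kappa=1$. With probability tending to one, all training nodes are output nodes. Lemmas 3 and 4 now give a gap of at least $1/20$ for some finite $J$, as in the proof of Theorem 1.

It remains to remove the edge weights. Choose an integer $h\ge1$ such that $hA$ is integral, and replace each node by $2h$ copies with the same feature. Join the copies of $v$ to those of $v'\ne v$ by an $hA_{vv'}$-regular bipartite graph. Among the copies of $v$, place two disjoint $h$-cliques with self-loops.

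The new graph is regular. Its normalized filter acts as $A/N$ on signals that are constant across copies. The BN statistics and the law of the training run are unchanged. $\square$

**Normalized and Unnormalized Filters**: With exact normalization, network (1) is unchanged when $g$ or $X$ is multiplied by a positive number. Our examples can therefore meet any upper bound on the feature norms, including the ego-graph bound used in [1]. The scale of the filter is irrelevant too. What matters in the examples is the perturbation $\omega W$, which can be arbitrarily small in every norm.

**Single-Layer Networks**: At depth one, BN gives more than was proposed in [1]. By Theorem 3, $O(1+\tau)$ labels suffice even for the unnormalized adjacency matrix. This order is optimal for all sufficiently small $\eta$. Indeed, at $L=1$ the construction realizes (5) exactly. For $\tau\ge\mu_0$, the linear case of Lemma 4 then gives a gap of at least $1/20$ at $m=\lfloor\tau/\mu_0\rfloor$.

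## 5 Conclusion and Future Work

Batch normalization frees the single-layer guarantee of [1] from its eigenvalue condition, but it cannot carry independence of the graph size to a second layer. For single-channel ReLU networks at bounded distance from initialization, the worst-case number of labels is $\Theta_L(N^{1-1/(2L-1)})$.

Several questions remain. The sharp exponent uses dense weighted graphs, and our unweighted example has no quantitative bound on its size. The lower bounds use exact normalization; a fixed $\epsilon_{\rm bn}>0$ caps the gain of each layer, and the resulting trade-off is open. The upper bound does not treat multiple channels. Finally, for $L\ge2$, SGD runs that travel much farther than $\sqrt\tau$ might memorize even more labels than Theorem 1 shows.

## Appendix

**Proof of Theorem 3**: We use symmetrization and contraction [23, Lemma 6.3 and Theorem 4.12] in the following form. Let the $Z_i$ be independent, and let the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. Each $\varphi_i$ may depend on $Z_i$. For $p\in\{1,2\}$ and independent fair signs $\varsigma_i$,

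$$\Big\|\sup_f\Big|\sum_i\big(\varphi_i(f(Z_i))-\mathbf E\varphi_i(f(Z_i))\big)\Big|\Big\|_{L^p}\le4\Big\|\sup_f\Big|\sum_i\varsigma_if(Z_i)\Big|\Big\|_{L^p}.\tag{8}$$

Let $z_v$ be the rows of $gX$ after subtracting their mean. Define

$$\Sigma=\frac1N\sum_vz_vz_v^\top,\qquad s_t^2=\theta_t^\top\Sigma\theta_t+\epsilon_{\rm bn},\qquad e_t=\Sigma^{1/2}\theta_t/s_t.$$

Then $\|e_t\|\le1$, and the output is $u_v=\langle z_v,\theta_t\rangle/s_t$. If $s_t=0$, we take $e_t$ and the update to be zero. The loss satisfies $|\partial_u\ell|\le1$ and $|u\,\partial_u\ell|\le1$. A step on node $v(t)$ therefore has the form

$$\theta_{t+1}-\theta_t=\frac\eta{s_t}\big(c_tz_{v(t)}+c_t'\Sigma^{1/2}e_t\big),\qquad|c_t|,|c_t'|\le1.\tag{9}$$

**Claim.** *For every $k\ge1+\tau$ there are an event $\mathcal E_k$ and a variable $Y_k\ge0$ such that $\mathbf P(\mathcal E_k^c)\le C(1+\tau)/k$, $\mathbf EY_k^2\le C$, and*

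$$|R(\theta_T)-R_{emp}(\theta_T)|\le(C\sqrt k+Y_k)/\sqrt m\quad\text{on }\mathcal E_k.$$

For $k\ge m$ this is trivial. For $k\ge\operatorname{rank}\Sigma$, write $u_v=\langle(\Sigma^\dagger)^{1/2}z_v,e_T\rangle$ and go directly to Step 4, with $\zeta_v=(\Sigma^\dagger)^{1/2}z_v$ and $\xi=0$. In both cases $\mathcal E_k$ is the whole space.

Otherwise choose $\lambda>0$ such that $Q=\Sigma(\Sigma+\lambda I)^{-1}$ has trace $k$. Put $F=(\Sigma+\lambda I)^{-1/2}$ and $\zeta_v=Fz_v$. The second-moment matrix of $\zeta_v$ is $Q\preceq I$. For fixed weights $\nu_i\ge0$, inequality (8) gives

$$\Big\|\sup_{\|e\|\le1}\sum_{i=1}^m\nu_i|\langle\zeta_{v_i},e\rangle|\Big\|_{L^2}\le\sum_i\nu_i+4\sqrt k\,\|\nu\|.\tag{10}$$

*Step 1: the variance does not collapse.* Let $\Phi_t=\theta_t^\top Q\theta_t$. The variable $\Phi_0$ has mean $k$ and variance at most $2k$. Convexity and (9) give

$$\Phi_{t+1}\ge\Phi_t-2\eta\big(|\langle\zeta_{v(t)},Q^{1/2}e_t\rangle|+1\big).$$

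Average over the fresh index at each step and apply (10) with $\nu_i=1/m$. Since $k\le m$, the subtracted terms have total expectation at most $12\tau$.

By the inequalities of Chebyshev and Markov, $\Phi_t\ge k/2$ for all $t\le T$, except with probability $C(1+\tau)/k$. Since $\Sigma\succeq\lambda Q$, on this event

$$s_t^2\ge\lambda k/2\qquad(t\le T).\tag{11}$$

*Step 2: the weights move little after applying $F$.* Let $\nu_i$ count the uses of the $i$th pair. These counts are independent of $S$, and $\mathbf E\|\nu\|^2\le T+T^2/m$. By (9) and (11),

$$\|F(\theta_T-\theta_0)\|\le\sqrt{\frac2{\lambda k}}\;U,\qquad U=\tau+\eta\sup_{\|e\|\le1}\sum_i\nu_i|\langle\zeta_{v_i},e\rangle|.$$

From (10), $\eta\le1$ and $\tau\le k\le m$, we obtain

$$\mathbf EU^2\le C(\tau^2+k\eta\tau+k\tau^2/m)\le Ck\tau.$$

Thus $U\le k$ except with probability $C\tau/k$. Let $\mathcal E_k$ be the event that (11) holds and $U\le k$.

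*Step 3: the output lies in a small class.* Since $I=Q+\lambda F^2$, the final output is

$$u_v=\Big\langle\zeta_v,\ Q^{1/2}e_T+\frac\lambda{s_T}F(\theta_T-\theta_0)\Big\rangle+\frac\lambda{s_T}\langle\zeta_v,F\theta_0\rangle.$$

Put $\xi_v=\sqrt{2\lambda/k}\,\langle\zeta_v,F\theta_0\rangle$. This vector is independent of $S$, and $\mathbf E|\xi|_N^2=(2\lambda/k)\operatorname{tr}(QF^2)\le2$. On $\mathcal E_k$, the output belongs to the class

$$\{\,v\mapsto\langle\zeta_v,b\rangle+\alpha\xi_v:\ \|b\|\le3,\ |\alpha|\le1\,\}.$$

*Step 4: uniform convergence.* Let $G$ be the largest absolute gap over this class. By (8),

$$\mathbf E[G\mid\theta_0]\le4(3\sqrt k+|\xi|_N)/\sqrt m.$$

Replacing one pair changes $G$ by at most $1/m$, so the Efron–Stein inequality gives $\operatorname{Var}(G\mid\theta_0)\le1/m$. The claim follows with

$$Y_k=4|\xi|_N+\sqrt m\,\big|G-\mathbf E[G\mid\theta_0]\big|.$$

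To finish, put $k_j=2^j(1+\tau)$ for $j\ge0$. Let $p_j$ be the probability that $j$ is the first index for which $\mathcal E_{k_j}$ holds. Such an index always exists, and $p_j\le C2^{-j}$. By the claim and Cauchy–Schwarz,

$$\mathbf E|R-R_{emp}|\le\frac C{\sqrt m}\sum_{j\ge0}\big(p_j\sqrt{k_j}+\sqrt{p_j}\big)\le C\sqrt{\frac{1+\tau}m}.\qquad\square$$
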